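\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Skew}{\mathrm{Skew}}
\newcommand{\tm}{\tilde m}
\newcommand{\tn}{\tilde n}

\title{A Short Proof for the Two-parameter Matrix Pencil Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given complex $m\times n$ matrices $A_0,A_1,A_2$, the two-parameter matrix
pencil problem (MPP) asks for nonzero $\lambda$ and $x$ with
$(\lambda_0A_0+\lambda_1A_1+\lambda_2A_2)x=0$. Gungah, Alsubaie and Jaimoukha
showed that it is solvable exactly when three one-parameter MPPs, of size
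$m^2\times n^2$ or, after deflation,
$\frac{m(m-1)}{2}\times\frac{n(n+1)}{2}$, are simultaneously solvable. For
$m=n+1$ they showed that there is always a solution and that generically there
are $\frac{n(n+1)}{2}$. If, in addition, some linear combination of the three
Kronecker determinants is nonsingular, they reduced the problem to the joint
eigenvalue problem of three commuting matrices. We give a short, self-contained
proof of all these statements. Firstly, a left inverse turns a null vector of a
Kronecker commutator into an invariant subspace, which yields the inflation and
the deflation. For $m=n+1$, one explicit pencil then gives the generic count and
a basis of joint eigenvectors, and the remaining statements follow by
continuity. As a by-product, for $m=n+1$ a nonsingular combination exists if and
only if the number of eigenvalues is finite.
\end{abstract}

\section{Notation}\label{sec:notation}
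All matrices are complex, and $A^T$ is the transpose of $A$ without conjugation.
$\Sym_n$ is the space of symmetric $n\times n$ matrices and $\Skew_m$ is the
space of skew-symmetric $m\times m$ matrices. Their dimensions are
$\tn=\frac{n(n+1)}{2}$ and $\tm=\frac{m(m-1)}{2}$. The unit vectors of $\CC^3$
are $e_0,e_1,e_2$.

We identify a matrix $Z$ with the vector of its stacked columns. Then
$A\otimes B$ is the map $Z\mapsto BZA^T$, and the strongly decomposable vector
$x\otimes x$ is the matrix $xx^T$. For $A,B\in\CC^{m\times n}$ the Kronecker
commutator is written $A\wedge B:=A\otimes B-B\otimes A$, so that
\begin{equation}\label{eq:wedge}
(A\wedge B)(Z)=BZA^T-AZB^T,\qquad Z\in\CC^{n\times n}.
\end{equation}
It is bilinear in $(A,B)$ and satisfies $A\wedge B=-B\wedge A$. A property holds
\emph{generically} if it holds wherever some nonzero polynomial in the entries
of the data does not vanish. The set where such a polynomial does not vanish is
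dense.

\section{Introduction}
The multiparameter matrix pencil problem (MPP)
\[
\Bigl(\sum_{i=0}^r\lambda_iA_i\Bigr)x=0,\qquad
0\ne\lambda\in\CC^{r+1},\quad 0\ne x\in\CC^n,
\]
with given $A_i\in\CC^{m\times n}$, occurs in model reduction \cite{Alsubaie}
and in system identification \cite{HKP}. In \cite{SS}, the eigenvalues are
counted with multiplicity for $m=n+r-1$, under a transversality assumption, from
the degree of a determinantal variety. In \cite{Alsubaie}, the problem is
inflated to one-parameter pencils with eigenvector $x\otimes\cdots\otimes x$, and
these are compressed using the symmetry of that vector. In
\cite[Theorem~2]{HKP}, it is shown for $m=n+r-1$ and generic $A_1,\dots,A_r$
that the compressed pencils give commuting matrices whose joint eigenvalues solve
the MPP. The argument projects onto a square problem and uses \cite{SS} and the
theory of Atkinson \cite{Atkinson}. In \cite{PV}, a banded pencil with computable
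eigenvalues is used to start a homotopy method.

The work closest to ours is \cite{GAJ}, which treats $r=2$ without the
genericity assumption of \cite{HKP}. Its proof has three stages. The null space
of a Kronecker commutator is studied by two row compressions and a nested case
analysis. The deflation is derived from a list of sixteen properties of
commutation, projection and selection matrices. Commutativity is obtained,
following \cite{Atkinson}, by comparing the dimensions of three nested subspaces.
The first stage can also be approached through the Kronecker canonical form,
which is used in \cite{Kosir} to describe the solutions of homogeneous
generalized Sylvester equations.

In this paper, we prove the main result of \cite{GAJ} (Theorems~3.3, 5.1 and 6.1
there, together with the underlying Theorem~3.2) without any of these tools. The
statements are those of \cite{GAJ}, and our contribution is the proof.
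Section~\ref{sec:mpp} states the problem and replaces the row compressions by one
left inverse and one eigenvector. Section~\ref{sec:deflation} obtains the
deflation by restricting to symmetric matrices. Section~\ref{sec:square} treats
$m=n+1$. There the argument that counts the solutions of a generic pencil also
diagonalizes the three matrices that are to commute, so commutativity needs no
separate algebraic proof. Section~\ref{sec:algorithm} characterizes the
nonsingularity assumption for $m=n+1$ and gives an algorithm and an example.
Section~\ref{sec:conclusions} concludes.

\section{The Two-Parameter MPP and Its Inflation}\label{sec:mpp}
We begin with the problem to be solved.

\begin{problem}\label{prob}
Let $A_0,A_1,A_2\in\CC^{m\times n}$ and put
$A(\lambda)=\lambda_0A_0+\lambda_1A_1+\lambda_2A_2$. Find the eigenvalues
$\lambda$ and eigenvectors $x$, each up to a nonzero scalar factor, for which
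\begin{equation}\label{eq:mpp}
A(\lambda)x=0,\qquad 0\ne\lambda\in\CC^3,\quad 0\ne x\in\CC^n.
\end{equation}
\end{problem}

\begin{remark}
In \cite{GAJ} the problem is posed with $m>n$ and with two rank normalizations.
This section and the next need none of these, and Sections~\ref{sec:square} and
\ref{sec:algorithm} need only $m=n+1$.
\end{remark}

The following result on a pair of matrices is used throughout.

\begin{theorem}\label{thm:pair}
Let $A,B\in\CC^{m\times n}$. Then $A\wedge B$ has a nonzero null vector if and
only if
\begin{equation}\label{eq:pair}
(\nu_1A+\nu_2B)x=0\quad\text{for some }\ 0\ne(\nu_1,\nu_2)\in\CC^2,\quad
0\ne x\in\CC^n.
\end{equation}
For every such $x$, the matrix $xx^T$ is a null vector of $A\wedge B$. In
particular, it spans the null space if that space has dimension one.
\end{theorem}

\begin{proof}
If \eqref{eq:pair} holds, then $Ax$ and $Bx$ are linearly dependent, so
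$(A\wedge B)(xx^T)=(Bx)(Ax)^T-(Ax)(Bx)^T=0$.

Conversely, let $BZA^T=AZB^T$ with $Z\ne0$. If $A$ has a nonzero null vector,
then \eqref{eq:pair} holds with $\nu_2=0$. Otherwise choose $L$ with $LA=I$ and
put $C=LB$. Multiplying by $L^T$ on the right, and then by $L$ on the left, gives
\[
BZ=AZC^T,\qquad CZ=ZC^T.
\]
By the second equation, the range of $Z$ is invariant under $C$, so it contains a
vector $x\ne0$ with $Cx=\mu x$. The two equations together give $BZ=ACZ$, so $B$
and $AC$ agree on that range. Hence $Bx=ACx=\mu Ax$.
\end{proof}

\begin{remark}
The passage to the matrix equation $BZA^T=AZB^T$ is also the first step in
\cite{GAJ}. The invariance of the range of an intertwining matrix is a classical
fact about the Sylvester equation. The left inverse makes it available for
rectangular $A$ and $B$.
\end{remark}

Next, define
\[
\Delta_0=A_1\wedge A_2,\qquad\Delta_1=A_2\wedge A_0,\qquad
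\Delta_2=A_0\wedge A_1.
\]
Bilinearity and antisymmetry give
\begin{equation}\label{eq:cyclic}
\lambda_i\Delta_j-\lambda_j\Delta_i=A_k\wedge A(\lambda),\qquad
(i,j,k)\in\{(0,1,2),(1,2,0),(2,0,1)\}.
\end{equation}

\begin{theorem}\label{thm:inflate}
Problem~\ref{prob} has a solution if and only if the three $m^2\times n^2$
one-parameter MPPs
\begin{equation}\label{eq:inflated}
(\lambda_i\Delta_j-\lambda_j\Delta_i)(Z)=0,\quad 0\le i<j\le2,\qquad
0\ne\lambda\in\CC^3,\quad 0\ne Z\in\CC^{n\times n},
\end{equation}
have a simultaneous solution. Furthermore, every solution $(\lambda,x)$ of
\eqref{eq:mpp} gives the strongly decomposable solution $(\lambda,xx^T)$ of
\eqref{eq:inflated}.
\end{theorem}

\begin{proof}
By \eqref{eq:cyclic}, the equations in \eqref{eq:inflated} say that
$(A_k\wedge A(\lambda))(Z)=0$ for $k=0,1,2$. If $A(\lambda)x=0$, they hold for
$Z=xx^T$ by Theorem~\ref{thm:pair}. Conversely, let $(\lambda,Z)$ solve
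\eqref{eq:inflated} and choose $k$ such that $e_k$ and $\lambda$ are linearly
independent. Theorem~\ref{thm:pair}, applied to $A_k$ and $A(\lambda)$, gives an
eigenvalue $\nu_1e_k+\nu_2\lambda\ne0$.
\end{proof}

\begin{remark}
As in the proof in \cite{GAJ}, the eigenvalue produced in the converse may differ
from $\lambda$. This cannot be avoided. If $A_0x=A_1x=0$ with $x\ne0$, then
$(\lambda,xx^T)$ solves \eqref{eq:inflated} for every $\lambda\ne0$, even when
$A_2$ has full column rank, in which case $e_2$ is not an eigenvalue.
\end{remark}

\section{Deflation of the One-Parameter MPPs}\label{sec:deflation}
If $Y$ is symmetric, then $BYA^T-AYB^T$ is the difference of a matrix and its
transpose, and so is skew-symmetric. The $\Delta_i$ therefore restrict to linear
maps
\[
\Gamma_i:\Sym_n\to\Skew_m,\qquad \Gamma_i(Y)=\Delta_i(Y),\qquad i=0,1,2,
\]
called the Kronecker determinants. After fixing bases, they are $\tm\times\tn$
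matrices.

\begin{theorem}\label{thm:deflate}
Problem~\ref{prob}, or equivalently \eqref{eq:inflated}, has a solution if and
only if the three $\tm\times\tn$ one-parameter MPPs
\begin{equation}\label{eq:deflated}
(\lambda_i\Gamma_j-\lambda_j\Gamma_i)(Y)=0,\quad 0\le i<j\le2,\qquad
0\ne\lambda\in\CC^3,\quad 0\ne Y\in\Sym_n,
\end{equation}
have a simultaneous solution. Every solution $(\lambda,x)$ of \eqref{eq:mpp}
gives the solution $(\lambda,xx^T)$ of \eqref{eq:deflated}.
\end{theorem}

\begin{proof}
The solutions of \eqref{eq:deflated} are the solutions of \eqref{eq:inflated}
with $Z$ symmetric. Since $xx^T$ is symmetric, Theorem~\ref{thm:inflate} gives
both claims.
\end{proof}

\begin{remark}
These are the same Kronecker determinants as in \cite{GAJ}, where they are
defined as $\mathcal U^m\Delta_i(\mathcal V^n)^T$. In terms of matrix units, the
rows of $\mathcal V^n$ are the orthonormal basis $E_{kk}$,
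$(E_{jk}+E_{kj})/\sqrt2$ of $\Sym_n$, and the rows of $\mathcal U^m$ are the
orthonormal basis $(E_{jk}-E_{kj})/\sqrt2$ of $\Skew_m$, with $j>k$. Thus
$\mathcal U^m\Delta_i(\mathcal V^n)^T$ is the matrix of $\Gamma_i$ in these
bases. None of our statements depends on the choice of bases.
\end{remark}

\section{The Two-Parameter MPP when $m=n+1$}\label{sec:square}
When $m=n+1$ we have $\tm=\tn$, so the Kronecker determinants are square. For
$\alpha\in\CC^3$ we write
$\Gamma=\alpha_0\Gamma_0+\alpha_1\Gamma_1+\alpha_2\Gamma_2$ and, when $\Gamma$ is
nonsingular, $G_i=\Gamma^{-1}\Gamma_i$. Each $G_i$ maps $\Sym_n$ to itself.
Solutions of \eqref{eq:deflated}, like those of \eqref{eq:mpp}, are counted up to
scaling.

\begin{theorem}\label{thm:main}
Let $m=n+1$. Then:
\begin{enumerate}
\item Each of \eqref{eq:mpp} and \eqref{eq:deflated} has at least one solution.
\item Generically, each of them has exactly $\tn$ solutions.
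\item If $\Gamma$ is nonsingular, then $G_0,G_1,G_2$ commute.
\item If $\Gamma$ is nonsingular, then every eigenvalue of Problem~\ref{prob} can
be scaled so that $\alpha^T\lambda=1$, and the eigenvalues so scaled are exactly
the $\lambda$ for which
\begin{equation}\label{eq:joint}
G_i(Y)=\lambda_iY,\quad i=0,1,2,\qquad\text{for some }\ 0\ne Y\in\Sym_n.
\end{equation}
An eigenvector $x$ gives $Y=xx^T$. Conversely, every nonzero column of $Y$ is an
eigenvector for $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first record an observation. Suppose that $\Gamma$ is nonsingular and that
$(\lambda,Y)$ solves \eqref{eq:deflated}. Multiplying
$\lambda_i\Gamma_j(Y)=\lambda_j\Gamma_i(Y)$ by $\alpha_i$ and summing over $i$
gives $(\alpha^T\lambda)\Gamma_j(Y)=\lambda_j\Gamma(Y)$. The right side is
nonzero for some $j$. Hence
\begin{equation}\label{eq:obs}
\alpha^T\lambda\ne0,\qquad G_j(Y)=\frac{\lambda_j}{\alpha^T\lambda}\,Y,\quad
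j=0,1,2.
\end{equation}
By Theorem~\ref{thm:deflate}, this applies with $Y=xx^T$ to every solution
$(\lambda,x)$ of \eqref{eq:mpp}.

\begin{enumerate}
\item The binary form $\det(\mu_0\Gamma_1-\mu_1\Gamma_0)$ has a zero
$(\mu_0,\mu_1)\ne0$. By \eqref{eq:cyclic}, $A_2\wedge(\mu_0A_0+\mu_1A_1)$ then
has a nonzero null vector, and Theorem~\ref{thm:pair} gives an eigenvalue
\begin{equation}\label{eq:lift}
\lambda=(\nu_2\mu_0,\ \nu_2\mu_1,\ \nu_1)\ne0.
\end{equation}
Theorem~\ref{thm:deflate} then gives a solution of \eqref{eq:deflated}.

\item Call $(A_0,A_1,A_2)$ \emph{simple} if $\Gamma_0$ is nonsingular and
$\Gamma_0^{-1}\Gamma_1$ has $\tn$ distinct eigenvalues. This means that
$\det\Gamma_0$ times the discriminant of $t\mapsto\det(\Gamma_1-t\Gamma_0)$ is
nonzero. That product is a polynomial in the entries of the $A_i$, so simple
triples are generic as soon as one exists.

To find one, let $D=\mathrm{diag}(2,2^2,\dots,2^{n+1})$, let
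$W\in\CC^{(n+1)\times n}$ have full column rank and zero column sums, and take
\begin{equation}\label{eq:example}
A_0=D^2W,\qquad A_1=-DW,\qquad A_2=W.
\end{equation}
With $U=WYW^T$, formula \eqref{eq:wedge} gives
\[
\Gamma_0(Y)=DU-UD,\qquad
\Gamma_1(Y)=D^2U-UD^2=D\,\Gamma_0(Y)+\Gamma_0(Y)\,D.
\]
If $\Gamma_0(Y)=0$, then $U$ is diagonal. Its column sums are zero, so $U=0$ and
hence $Y=0$. Thus $\Gamma_0$ is nonsingular, and $\Gamma_1\Gamma_0^{-1}$ is the
map $K\mapsto DK+KD$ on $\Skew_{n+1}$. This map multiplies the $(j,k)$ entry by
$2^j+2^k$, and these $\tn$ numbers, for $j<k$, are distinct. Since
$\Gamma_0^{-1}\Gamma_1$ is similar to $\Gamma_1\Gamma_0^{-1}$, the triple
\eqref{eq:example} is simple.

Now take any simple triple and use \eqref{eq:obs} with $\Gamma=\Gamma_0$. For
each eigenvalue $t$ of $\Gamma_0^{-1}\Gamma_1$, Part~1 with $(\mu_0,\mu_1)=(1,t)$
gives a solution $(\lambda,x)$ with $\lambda$ as in \eqref{eq:lift}. By
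\eqref{eq:obs}, $\nu_2\ne0$ and $xx^T$ is an eigenvector of
$\Gamma_0^{-1}\Gamma_1$ for $t$. We obtain $\tn$ distinct solutions, and
\begin{equation}\label{eq:basis}
\text{their matrices $xx^T$ form a basis of $\Sym_n$.}
\end{equation}
There are no other solutions. Indeed, by \eqref{eq:obs} any solution of
\eqref{eq:deflated} can be scaled so that $\lambda_0=1$. Then $\lambda_1$ is one
of the values $t$, it determines $Y$ up to scale, and $Y$ determines $\lambda_2$.
Since $xx^T$ determines $x$ up to sign, the same count holds for \eqref{eq:mpp}.

\item Fix $\alpha$, and let $\mathcal O$ be the open set of triples for which
$\Gamma$ is nonsingular. We claim that throughout $\mathcal O$,
\begin{equation}\label{eq:identities}
G_iG_j=G_jG_i\quad\text{for all }i,j,\qquad
\sum_{i=0}^2A_i\,G_i(Y)=0\quad\text{for all }Y\in\Sym_n.
\end{equation}
The $G_i$ depend continuously on the triple in $\mathcal O$, and simple triples
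are dense in $\mathcal O$, so it suffices to consider a simple triple. Let
$Y=xx^T$ belong to the basis \eqref{eq:basis}. By \eqref{eq:obs}, its eigenvalue
can be scaled so that $G_i(Y)=\lambda_iY$ for all $i$. Hence the $G_i$ are all
diagonal in this basis, and $\sum_iA_iG_i(Y)=A(\lambda)xx^T=0$. This proves
\eqref{eq:identities}.

\item By \eqref{eq:obs}, every solution of \eqref{eq:mpp} can be scaled so that
$\alpha^T\lambda=1$, and it then satisfies \eqref{eq:joint} with $Y=xx^T$.
Conversely, assume \eqref{eq:joint}. Since $\sum_i\alpha_iG_i=I$, we have
$\alpha^T\lambda=1$, so $\lambda\ne0$. The second identity in
\eqref{eq:identities} now reads $A(\lambda)Y=0$. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Proving a matrix identity in the diagonalizable case and extending it by
continuity is a classical device, familiar from the Cayley--Hamilton theorem.
The idea of working in the span of the vectors $x\otimes x$ comes from
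\cite{Alsubaie}; see also \cite[Section~3.1]{HKP}. The pencil \eqref{eq:example}
is a presentation matrix of a star configuration, the set of pairwise
intersections of $n+1$ lines in the plane; see \cite{GHM}. A different pencil
with $\tn$ explicit eigenvalues is given in \cite[Section~3.1.1]{PV}. An example
is needed in Part~2 because $(\Gamma_0,\Gamma_1)$ is a structured pair, to which
facts about generic square pencils do not automatically apply.
\end{remark}

\section{Solution Algorithm and Example}\label{sec:algorithm}
The proof is now complete. To apply Parts~3 and 4 of Theorem~\ref{thm:main}, one
must find a nonsingular $\Gamma$ or decide that there is none, a question raised
in \cite[Section~7]{GAJ}. For the Kronecker determinants it is answered by
Theorem~\ref{thm:pair}.

\begin{corollary}\label{cor:test}
Let $m=n+1$ and $\alpha\ne0$. Then $\Gamma$ is nonsingular if and only if no
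eigenvalue satisfies $\alpha^T\lambda=0$. Such an $\alpha$ exists if and only if
Problem~\ref{prob} has finitely many eigenvalues. In that case one of the vectors
$\alpha=(1,s,s^2)$, $s=0,1,\dots,2\tn$, will do.
\end{corollary}

\begin{proof}
Choose a basis $p,q$ of the plane $\alpha^T\lambda=0$ whose cross product is
$\alpha$. Then $\sum_i\alpha_i\Delta_i=A(p)\wedge A(q)$. By
Theorem~\ref{thm:pair}, this map has a nonzero symmetric null vector exactly when
the plane contains an eigenvalue, which is the first claim. If there are finitely
many eigenvalues, some plane avoids them all. Conversely, if some $\Gamma$ is
nonsingular, there are at most $\tn$ eigenvalues by Theorem~\ref{thm:main},
because joint eigenvectors for distinct joint eigenvalues are linearly
independent. Each eigenvalue excludes at most two values of $s$.
\end{proof}

For $m=n+1$, and in exact arithmetic, this gives the following procedure.
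\begin{enumerate}
\item Form $\Gamma_0,\Gamma_1,\Gamma_2$ from \eqref{eq:wedge}.
\item Test $\Gamma=\Gamma_0+s\Gamma_1+s^2\Gamma_2$ for $s=0,\dots,2\tn$. If all
are singular, report that there are infinitely many eigenvalues and stop.
\item Otherwise, take a nonsingular $\Gamma$ and solve \eqref{eq:joint}. This
gives all the eigenvalues. The eigenvectors are the nonzero null vectors of
$A(\lambda)$, and they include the nonzero columns of $Y$.
\end{enumerate}

\subsection{Example}
For $n=2$, one instance of \eqref{eq:example} is
\[
A_0=\begin{bmatrix}4&0\\-16&16\\0&-64\end{bmatrix},\qquad
A_1=\begin{bmatrix}-2&0\\4&-4\\0&8\end{bmatrix},\qquad
A_2=\begin{bmatrix}1&0\\-1&1\\0&-1\end{bmatrix}.
\]
In the coordinates $(Y_{11},Y_{12},Y_{22})$ on $\Sym_2$ and
$(K_{12},K_{13},K_{23})$ on $\Skew_3$,
\[
\Gamma_0=\begin{bmatrix}2&-2&0\\0&6&0\\0&-4&4\end{bmatrix},\qquad
\Gamma_1=\mathrm{diag}(6,10,12)\,\Gamma_0,\qquad
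\Gamma_2=\mathrm{diag}(8,16,32)\,\Gamma_0.
\]
The value $s=0$ succeeds. The joint eigenvectors $(1,0,0)$, $(1,1,1)$ and
$(0,0,1)$ are the matrices $xx^T$ for $x=(1,0)^T$, $(1,1)^T$ and $(0,1)^T$. The
corresponding eigenvalues are $(1,6,8)$, $(1,10,16)$ and $(1,12,32)$.

\section{Conclusions}\label{sec:conclusions}
We have reproved the solution of the two-parameter MPP given in \cite{GAJ}, with
no additional assumptions. The inflation and deflation results,
Theorems~\ref{thm:inflate} and \ref{thm:deflate}, follow from the invariant
subspace argument of Theorem~\ref{thm:pair}. For $m=n+1$, that argument and the
pencil \eqref{eq:example} give existence, the generic count and a generic basis
of joint eigenvectors. Continuity then gives commutativity and the reduction to
a joint eigenvalue problem whenever $\Gamma$ is nonsingular, and such a $\Gamma$
exists exactly when there are finitely many eigenvalues. The proof of
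Theorem~\ref{thm:pair} is specific to two tensor factors, and we make no claim
for more than two parameters.

\begin{thebibliography}{9}
\bibitem{Alsubaie} F.~F. Alsubaie, \emph{$\mathcal H_2$ Optimal Model Reduction
for Linear Dynamic Systems and the Solution of Multiparameter Matrix Pencil
Problems}, PhD thesis, Imperial College London, 2019.

\bibitem{Atkinson} F.~V. Atkinson, \emph{Multiparameter Eigenvalue Problems},
Academic Press, New York, 1972.

\bibitem{GHM} A.~V. Geramita, B.~Harbourne, and J.~Migliore, \emph{Star
configurations in $\mathbb P^n$}, J. Algebra, 376 (2013), pp.~279--299.

\bibitem{GAJ} S.~K. Gungah, F.~F. Alsubaie, and I.~M. Jaimoukha, \emph{On the
two-parameter matrix pencil problem}, arXiv:2406.17879, 2024.

\bibitem{HKP} M.~E. Hochstenbach, T.~Ko\v{s}ir, and B.~Plestenjak,
\emph{Numerical methods for rectangular multiparameter eigenvalue problems, with
applications to finding optimal ARMA and LTI models}, Numer. Linear Algebra
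Appl., 31 (2024); arXiv:2212.01867.

\bibitem{Kosir} T.~Ko\v{s}ir, \emph{Kronecker bases for linear matrix equations,
with application to two-parameter eigenvalue problems}, Linear Algebra Appl., 249
(1996), pp.~259--288.

\bibitem{PV} B.~Plestenjak and C.~Vermeersch, \emph{Homotopy for rectangular
multiparameter eigenvalue problems}, arXiv:2610.15040, 2026.

\bibitem{SS} B.~Shapiro and M.~Shapiro, \emph{On eigenvalues of rectangular
matrices}, Proc. Steklov Inst. Math., 267 (2009), pp.~248--255; preprint version
with J.~Borcea, arXiv:0711.3609.
\end{thebibliography}

\end{document}
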